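# The Exact Cost of Affine Equivariance in High Dimensions: the Hettmansperger–Randles Estimator and Location Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how efficient affine equivariant inference on location can be when the dimension $p$ is comparable to the sample size $n$. The data follow a scale mixture of normal distributions, with an arbitrary scatter matrix and arbitrarily heavy tails. For estimation, the answer is governed by $k=n-p-1$. The Hettmansperger–Randles (HR) estimator exists with probability tending to one as soon as $k\ge2$. We find its limiting loss and the smallest limiting loss of any affine equivariant estimator. The best efficiency that can be guaranteed over all mixing laws is exactly $k/(k+2)$, and a reweighted HR estimator attains it. For testing, we find the minimax power and an affine invariant test that attains it. We also show that the usual ranking of robust and classical tests reverses. At every non-normal law in the model, a studentized Hotelling test is more powerful than Randles' sign test once $p/n$ exceeds a unique threshold. When $p/n\to1$, the textbook Hotelling test is optimal, even for Cauchy data.

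## 1 Introduction

Affine equivariance is a basic requirement in multivariate analysis, because it makes the performance of a procedure independent of the unknown scatter matrix. The sample mean and Hotelling's $T^2$ test have this property, but in fixed dimension they are inefficient under heavy tails. The standard robust replacements are the estimator of Hettmansperger and Randles (2002) and the sign test of Randles (2000). Both rest on the scatter matrix of Tyler (1987).

In high dimensions, the case for sign methods is usually made through the asymptotic relative efficiency $\{\mathbb E(r^{-1})\}^2\mathbb E(r^2)\ge1$, where $r$ is the radius of an observation (Wang et al., 2015). Yan et al. (2025) sought to combine this gain with affine invariance in a high-dimensional HR estimator. Their construction uses a sparse precision matrix estimator and banding, both of which depend on the coordinates. Feng et al. (2026) and Zhao et al. (2026) replaced sparsity by ridge regularization, which also gives up affine invariance. Closest to our setting, Zhao (2026) analyzed a two-sample statistic built from a local root of the unregularized HR equations. There the dimension-to-sample ratio has a limit in $(0,1)$ and the data have more than two moments.

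Some loss is unavoidable. Tyler (2010) showed that, for $n\le p+1$ points in general position, the sample mean is the only affine equivariant location statistic that is symmetric in the observations. Chen and Cherapanamjeri (2023) proved that equivariance worsens the worst-case rates of robust mean estimation. These results do not say how much efficiency affine equivariance permits under elliptical distributions when $n>p+1$, or which procedures achieve it.

We answer both questions for normal scale mixtures with $p/n\to\gamma\in(0,1]$. Our benchmark is the oracle that knows the scale of every observation. In estimation, equivariance costs nothing if $k=n-p-1\to\infty$, however slowly. For fixed $k$ we find the exact cost at every mixing law, and the worst case is a factor $(k+2)/k$. Thus one observation changes the problem completely. For Cauchy data and $n=p+1$, the loss of every affine equivariant estimator is infinitely larger than that of the oracle. For $n=p+2$, an explicit estimator is within a factor of three.

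For the one-sample location problem, we compute the local power of the tests of Hotelling and Randles, and the minimax power over all tests. The classical relative efficiency is the $\gamma\downarrow0$ endpoint of a strictly decreasing curve, and this curve always falls below one. For the $t_3$ distribution it decreases from about $2.55$ to $0.85$. El Karoui et al. (2013) found a reversal of a similar kind between least squares and least absolute deviations in regression.

Our main tool is the Gale transform, which replaces $n$ points in $\mathbb R^p$ by $n$ points in $\mathbb R^k$. In our model it also inverts the scales of the observations, so that outliers become points near the origin. Gale transforms and random subspaces are classical in the study of random polytopes (Baryshnikov and Vitale, 1994; Schneider, 2020). We also use the description of Tyler's estimator as a rescaling that equalizes leverages (Franks and Moitra, 2020; Lau and Ramachandran, 2025). Zhang et al. (2016) proved concentration of Tyler's weights for a known center and $\gamma<1$. We give a different argument, which covers every HR solution and every rate $k\to\infty$. The combination of invariance with Le Cam's third lemma follows Cutting et al. (2017), and the reduction to triangular matrices follows Giri et al. (1963).

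Section 2 treats estimation, Section 3 treats testing, and Section 4 concludes. All proofs are in the Appendix.

**Notations:** We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$, operator and Frobenius norms, and $U(x)=x/\|x\|$. For a matrix $M$, $\operatorname{col}(M)$ is its column space and $M^\circ$ is $M$ with its diagonal set to zero. The Frobenius inner product is $\langle\cdot,\cdot\rangle$. The *leverages* of a subspace of $\mathbb R^n$ are the diagonal entries of the orthogonal projection onto it. The vector of ones is $\mathbf 1$. "With high probability" means with probability tending to one. Limits of random quantities are in probability unless stated otherwise, and $x_n\sim y_n$ means $x_n/y_n\to1$.

## 2 The HR estimator and the cost of affine equivariance

**Assumption 1.** $X_i=\mu+\tau_i^{-1/2}\Sigma^{1/2}g_i$ for $i=1,\dots,n$. Here the $g_i$ are $N(0,I_p)$, the $\tau_i$ have a fixed law $F$ on $(0,\infty)$, and all these variables are independent. The matrix $\Sigma$ is positive definite, and $\zeta_2=\mathbb E\tau<\infty$. Put $\zeta_1=\mathbb E\tau^{1/2}$.

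**Assumption 2.** $n\to\infty$ and $p/n\to\gamma\in(0,1]$. The integer $k=n-p-1\ge0$ is either fixed or tends to infinity. In the second case limiting formulas are read with $k=\infty$.

Assumption 1 covers normal distributions, finite normal scale mixtures and every multivariate $t$ distribution. It places no condition on $\Sigma$ and requires no moment of $X_i$.

An estimator $T$ is *affine equivariant* if replacing every $X_i$ by $MX_i+x$, with $M$ invertible, replaces $T$ by $MT+x$. We use the loss

$$L_n(T)=\frac np\,\|\Sigma^{-1/2}(T-\mu)\|^2 ,$$

and say that $T$ has *precision* $J$ if $L_n(T)\to1/J$. For equivariant $T$, the vector $\Sigma^{-1/2}(T-\mu)$ is spherically symmetric. Precision $J>0$ therefore implies

$$n^{1/2}x^\top(T-\mu)/(x^\top\Sigma x)^{1/2}\xrightarrow{d}N(0,1/J)$$

for every deterministic sequence $x\ne0$. The oracle $\sum\tau_iX_i/\sum\tau_i$ has precision $\zeta_2$, and we call $J/\zeta_2$ the *efficiency* of $T$.

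The HR equations are

$$\sum_{i=1}^nU(\hat\varepsilon_i)=0,\qquad \frac pn\sum_{i=1}^nU(\hat\varepsilon_i)U(\hat\varepsilon_i)^\top=I_p,\qquad \hat\varepsilon_i=\hat\Sigma^{-1/2}(X_i-\hat\mu)\neq0. \tag{1}$$

The *weights* of a solution are $w_i=\|\hat\varepsilon_i\|^{-1}$. We study the HR location estimator and a reweighted version of it:

$$\hat\mu=\frac{\sum_iw_iX_i}{\sum_iw_i},\qquad \tilde\mu=\frac{\sum_iw_i^2X_i}{\sum_iw_i^2}.$$

Let $X$ be the $n\times p$ data matrix. Almost surely the sample is in general position, meaning that any $p+1$ observations are affinely independent. Then the space of affine dependences

$$\mathcal N=\{x\in\mathbb R^n:X^\top x=0,\ \mathbf 1^\top x=0\}$$

has dimension $k$. The rows $y_1,\dots,y_n\in\mathbb R^k$ of any basis matrix of $\mathcal N$ form a *Gale transform* of the sample. General position implies that any $k$ of them are linearly independent. The halfspace depth of the origin among the $y_i$ is

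$$d=\min_{0\neq x\in\mathcal N}n^{-1}\#\{i:x_i>0\}.$$

The following two lemmas are deterministic. The first moves the HR equations from dimension $p$ to dimension $k$.

**Lemma 1** (Dual HR equations). *Let the sample be in general position and let $k\ge1$. A vector $w\in(0,\infty)^n$ is proportional to the weights of a solution of (1) if and only if there are an invertible matrix $C$, a point $z$ and unit vectors $u_i$ in $\mathbb R^k$ such that*

$$Cy_i=w_i(u_i-z),\qquad \sum_iu_i=0,\qquad \frac kn\sum_iu_iu_i^\top=I_k. \tag{2}$$

*In that case $\|z\|<1$ and $k\|z\|^2\le d^{-1}-1$.*

**Lemma 2** (Existence). *If the sample is in general position, $k\ge2$, $(p+1)^2>n$ and $d>1/(k+1)$, then (1) has a solution.*

For $k=1$, (2) requires exactly half of the $y_i$ to be positive. It then gives $w_i\propto|y_i|\pm zy_i$, so that $\hat\mu=\sum|y_i|X_i/\sum|y_i|$. This is the *Radon point* of the sample, which Clarkson et al. (1996) used to approximate center points. For $k=1$ we therefore define $w_i=|y_i|$ for every sample.

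For $k\ge2$ we use any solution of (1) selected in a measurable and affine equivariant way, and equal weights if there is none. Such selections exist because the set of normalized weight vectors depends semialgebraically on $\mathcal N$. Put

$$\kappa_k=\frac2k\left[\frac{\Gamma\{(k+1)/2\}}{\Gamma(k/2)}\right]^2,\qquad\kappa_\infty=1 .$$

**Theorem 1.** *Suppose Assumptions 1–2 hold and $k\ge1$.*

*(i) If $k\ge2$, then (1) has a solution with high probability.*

*(ii) $\hat\mu$ has precision $\kappa_k\zeta_1^2$, and $\tilde\mu$ has precision $\zeta_2\,k/(k+2)$.*

*(iii) (Bahadur representation) If $k\to\infty$, then*

$$n^{1/2}\Sigma^{-1/2}(\hat\mu-\mu)=\frac{1}{\zeta_1n^{1/2}}\sum_ig_i+R_n,\qquad n^{1/2}\Sigma^{-1/2}(\tilde\mu-\mu)=\frac{1}{\zeta_2n^{1/2}}\sum_i\tau_i^{1/2}g_i+\tilde R_n,$$

*where $\|R_n\|^2+\|\tilde R_n\|^2=o_p(p)$.*

The constants $\kappa_1=2/\pi$, $\kappa_2=\pi/4,\dots$ are the classical efficiencies of the spatial median at the normal distribution in dimensions $1,2,\dots$ (Brown, 1983). They reappear here with $n-p-1$ in place of the dimension. In particular, the Radon point of $p+2$ normal observations has the same limiting efficiency as the univariate median.

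Next we bound all affine equivariant estimators. For fixed $k\ge1$, let $Y=\tau^{1/2}h$, where $h$ is $N(0,I_k)$ and independent of $\tau$. Define

$$J_k=\mathbb E\left\{\frac1{\mathbb E(\tau^{-1}\mid Y)}\right\},\qquad J_0=\frac1{\mathbb E\tau^{-1}},\qquad J_\infty=\zeta_2,$$

with $1/\infty=0$ and $1/0=\infty$.

**Theorem 2.** *Suppose Assumptions 1–2 hold.*

*(i) Every sequence of affine equivariant estimators satisfies $\mathbb P\{L_n(T)\le t\}\to0$ for all $t<1/J_k$.*

*(ii) Some such sequence, which may depend on $F$, has precision $J_k$.*

*(iii) For $1\le k<\infty$,*

$$\inf_F\frac{J_k}{\zeta_2}=\frac k{k+2}=\frac{n-p-1}{n-p+1}.$$

The estimator $\tilde\mu$ has no tuning parameter and has efficiency $k/(k+2)$ at every $F$. By Theorem 2, no affine equivariant estimator can guarantee more. When $k\to\infty$, $\tilde\mu$ is fully efficient.

## 3 High-dimensional one-sample location problem

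We now test $H_0:\mu=0$. Put $m=n-p$, $v=pm/n$ and $\Delta=\mu^\top\Sigma^{-1}\mu$.

Let $\Sigma_T$ be Tyler's scatter matrix about the origin. For $n>p$ it exists and is unique up to scale almost surely (Kent and Tyler, 1988). Put $r_i=\|\Sigma_T^{-1/2}X_i\|$ and $U_i=U(\Sigma_T^{-1/2}X_i)$. Consider the kernels

$$K^{HOT}_{ij}=X_i^\top(X^\top X)^{-1}X_j,\qquad K^{RAN}_{ij}=\frac pnU_i^\top U_j,\qquad K^{INS}_{ij}=\frac{U_i^\top U_j}{r_ir_j}.$$

For each kernel, form the statistic

$$T=\frac{\sum_{i\ne j}K_{ij}}{(2\sum_{i\ne j}K_{ij}^2)^{1/2}},$$

and reject $H_0$ when it exceeds the normal quantile $z_{1-\alpha}$. All three statistics are invariant under invertible linear maps of the data.

- $T_{HOT}$ is a studentized Hotelling statistic. Its numerator is $nT^2/(n-1+T^2)-p$, where $T^2$ is Hotelling's statistic.
- $T_{RAN}$ equals $(Q^2-p)/(2v)^{1/2}$, where $Q^2=np\|n^{-1}\sum_iU_i\|^2$ is Randles' statistic.
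- $T_{INS}$ is an affine invariant version of the inverse norm sign statistic of Feng et al. (2021).

For $m\to\infty$ we consider alternatives with

$$\zeta_2\Delta_n\left(\frac{nm}{2p}\right)^{1/2}\to\lambda\in[0,\infty). \tag{3}$$

For $\gamma<1$, let $b>0$ solve $\mathbb E\{b/(b+\tau)\}=\gamma$ and put $\omega=1/(b+\tau)$. Define

$$e_{HOT}(\gamma)=\frac1{\zeta_2}\left[\frac{\{\mathbb E(\tau\omega)\}^3}{\mathbb E(\omega)\,\mathbb E(\tau\omega^2)}\right]^{1/2},\qquad e_{HOT}(1)=1,\qquad e_{RAN}=\frac{\zeta_1^2}{\zeta_2},\qquad e_{INS}=1 .$$

**Theorem 3.** *Suppose Assumptions 1–2 hold and $m\to\infty$. Each of the three statistics converges in distribution to $N(0,1)$ under $H_0$, and to $N(e\lambda,1)$ under (3), where $e$ is the corresponding constant above. If $\gamma=1$, Hotelling's test with its usual normal-theory critical value has the same limiting size and power as $T_{HOT}$.*

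For normal data and $\gamma<1$, this recovers the power of Hotelling's test found by Bai and Saranadasa (1996). The next theorem shows that $e=1$ cannot be improved by any test, invariant or not.

**Theorem 4.** *Suppose Assumptions 1–2 hold, $m\to\infty$ and $\Delta_n$ satisfies (3). Let $\phi_n$ be tests, possibly depending on $F$, with $\sup_\Sigma\mathbb E_{0,\Sigma}\phi_n\le\alpha+o(1)$. Then*

$$\limsup_{n\to\infty}\ \inf_{\mu^\top\Sigma^{-1}\mu=\Delta_n}\mathbb E_{\mu,\Sigma}\phi_n\le\Phi(\lambda-z_{1-\alpha}).$$

Hence $T_{INS}$ is asymptotically minimax for every $\gamma$ and every $F$. The two classical tests compare as follows.

**Corollary 1** (Efficiency reversal). *If $F$ is nondegenerate, then $\mathrm{ARE}(T_{RAN},T_{HOT})=e_{RAN}/e_{HOT}(\gamma)$ is continuous and strictly decreasing on $(0,1]$. It tends to $\zeta_1^2\,\mathbb E\tau^{-1}>1$ as $\gamma\downarrow0$, and equals $\zeta_1^2/\zeta_2<1$ at $\gamma=1$. Consequently there is a unique $\gamma^*\in(0,1)$ such that, for $\lambda>0$, $T_{HOT}$ has larger limiting power than $T_{RAN}$ exactly when $\gamma>\gamma^*$.*

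The limit at $\gamma=0$ is the classical relative efficiency quoted in the Introduction. Evaluating the formula gives $\gamma^*\approx0.635$ for the $t_3$ distribution and $\gamma^*\approx0.66$ for the Cauchy distribution.

Hotelling's test remains optimal among invariant tests down to the smallest sample size at which it is defined.

**Theorem 5.** *Suppose Assumption 1 holds, and let $m\ge1$ and $\Delta\ge0$ be fixed. The rejection probability of Hotelling's test with its usual critical value converges to*

$$\mathbb P\{\chi^2_m\le(1+\zeta_2\Delta)\chi^2_{m,\alpha}\},$$

*where $\chi^2_{m,\alpha}$ is the lower $\alpha$-quantile. No sequence of linearly invariant tests of asymptotic level $\alpha$ has larger limiting power.*

The proof explains this behavior. Hotelling's statistic is a function of $\operatorname{col}(X)^\perp$, and in that space observation $i$ carries the factor $\tau_i^{1/2}$ rather than $\tau_i^{-1/2}$. When $m$ is small, the test therefore applies the oracle weights automatically.

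## 4 Conclusion

For normal scale mixtures with $p$ proportional to $n$, affine equivariance is compatible with full efficiency whenever $n-p\to\infty$. When $n-p$ is bounded, its cost in estimation is given exactly by Theorem 2. In testing, the advantage of Randles' test over Hotelling's test disappears and then reverses as $p/n$ grows, while inverse norm weighting is minimax whenever $n-p\to\infty$.

Our results concern efficiency, not resistance to adversarial contamination. They hold for any equivariantly selected solution of (1), and we do not address uniqueness or the convergence of the HR iteration. Elliptical laws that are not normal scale mixtures are not covered. It also remains to attain $J_k$ for fixed $k$ without knowing $F$.

## 5 Appendix

Put $a_i=\tau_i^{1/2}$, $a=(a_1,\dots,a_n)^\top$ and $A=\operatorname{diag}(a)$. Since $\mathbb E\tau<\infty$, almost surely $\|a\|^2/n\to\zeta_2$ and $\max_i\tau_i=o(n)$.

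Let $G$ have rows $g_i^\top$, and let $P$ be the projection onto the uniformly distributed subspace $\operatorname{col}(G)$. Each $P_{ii}$ is $\mathrm{Beta}(p/2,m/2)$, and $\|P^\circ\|_F^2=v-\sum_i(P_{ii}-p/n)^2$. Hence

$$\operatorname{Var}(P_{ii})\le\frac{2v}{n^2},\qquad \|P^\circ\|_F^2\sim v,\qquad \mathbb EP_{12}^2=\frac v{(n-1)(n+2)}\ge\frac{v}{2n^2}. \tag{4}$$

Note that $v\sim\gamma m$. Unless stated otherwise we take $\mu=0$ and $\Sigma=I_p$, as equivariance permits. Then $AX=G$ and $A^{-1}\mathcal N=\operatorname{col}(a,G)^\perp$.

### 5.1 The lemmas to be used

Lemma 3 collects known results.

**Lemma 3.**

*(a) (Kashin's theorem; Pisier, 1989, Chapter 6.) For each $\gamma_0>0$ there is $c>0$ such that, with high probability, every vector $x$ in a uniformly random subspace of $\mathbb R^n$ of dimension at most $(1-\gamma_0)n$ satisfies $\|x\|_1\ge cn^{1/2}\|x\|$.*

*(b) (Meckes, 2019, Theorem 5.17.) If $R$ is Haar distributed on $SO(n)$ and $f$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb P\{f(R)\ge\mathbb Ef(R)+t\}\le\exp\{-(n-2)t^2/(24L^2)\}$.*

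*(c) (de Jong, 1987.) Let $\epsilon$ be a vector of independent uniform signs. If $M_n$ is symmetric with zero diagonal, $\|M_n\|_{op}\to0$ and $2\|M_n\|_F^2\to s^2$, then $\epsilon^\top M_n\epsilon\xrightarrow{d}N(0,s^2)$.*

*(d) (Hunt–Stein theorem; Bondar and Milnes, 1981.) Suppose a solvable Lie group leaves both hypotheses of a dominated testing problem invariant. Then for every test there is an invariant test whose maximal size is no larger and whose minimal power is no smaller.*

The next lemma reduces the loss of an equivariant estimator to a distance in $\mathbb R^n$.

**Lemma 4.** *Every affine equivariant estimator has the form $T=X^\top w$ almost surely, where $\mathbf 1^\top w=1$, $w\perp\mathcal N$ and $w$ depends only on $\mathcal N$. Put $\sigma=\min_{x\in\mathcal N}\|A^{-1}(w-x)\|$. Then $\sigma^2\ge\|a\|^{-2}$ and*

$$L_n(T)=n\left\{\|a\|^{-2}+\gamma^{-1}(\sigma^2-\|a\|^{-2})\right\}\{1+o_p(1)\}.$$

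Any other weights that sum to one and represent $T$ differ from $w$ by an element of $\mathcal N$, so they give the same $\sigma$. For fixed $k$ we have $\gamma=1$ and $L_n(T)\sim n\sigma^2$.

Given $\tau=(\tau_i)$, the space $A^{-1}\mathcal N$ is uniform among the $k$-dimensional subspaces of $a^\perp$. When studying functions of $(\tau,\mathcal N)$ with $k$ fixed, we may therefore take

$$y_i=a_i\tilde h_i,\qquad \tilde h_i=h_i-a_i\|a\|^{-2}\sum_ja_jh_j, \tag{5}$$

where the $h_i$ are independent $N(0,I_k)$ vectors, independent of $\tau$. Here $\max_i\|\tilde h_i-h_i\|=O_p(\max_ia_i/\|a\|)=o_p(1)$.

**Lemma 5** (Fixed $k$). *Let $k\ge1$ be fixed and use (5).*

*(a) If $k\ge2$, then $d\to1/2$. Uniformly over the solutions of (1), suitably rescaled weights satisfy $\max_i|w_i/\|y_i\|-1|\to0$.*

*(b) Let $\psi\not\equiv0$ be continuous with $0\le\psi(s)\le c(s+s^2)$. Suppose that an equivariant estimator is a weighted mean with weights proportional to $\psi(s_i)$, where $\max_i|s_i/\|y_i\|-1|\to0$. Then its precision is*

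$$\{\mathbb E\psi(\|Y\|)\}^2\big/\mathbb E\{\tau^{-1}\psi^2(\|Y\|)\}.$$

**Lemma 6** (Growing $k$). *Let $k\to\infty$. There is $c'>0$ such that $d\ge c'$ with high probability. Let $w_i$ be the weights of a solution of (1), or let $w_i=1/r_i$. Put $\xi_i\propto w_i/a_i$, normalized by $\sum\xi_i^2=n$, and $\Xi=\operatorname{diag}(\xi)$. Then, uniformly over these choices,*

$$n^{-1}\sum_i(1+\tau_i)(\xi_i^2-1)^2\to0. \tag{6}$$

*For $w_i=1/r_i$ we also have*

$$\|K^{RAN}-P\|_F^2+\|(\Xi K^{RAN}\Xi-P)^\circ\|_F^2=o_p(v). \tag{7}$$

**Lemma 7.** *Suppose that a statistic $S_n$ converges in distribution, under $\mathbb P_n$ and under $\mathbb P_n'$, to laws with positive continuous densities $f_0$ and $f_1$ on the same open interval. If $d\mathbb P'_n/d\mathbb P_n$ is a monotone function of $S_n$, then it equals $(f_1/f_0)(S_n)+o_p(1)$ under $\mathbb P_n$.*

### 5.2 Proof of main lemmas

#### 5.2.1 Proof of Lemma 1

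Let $D=\operatorname{diag}(w)$ and $\mu_w=\sum w_iX_i/\sum w_i$, and put

$$\mathcal W=\operatorname{col}\{D(X-\mathbf 1\mu_w^\top)\}.$$

This is a $p$-dimensional subspace of $D\operatorname{col}(\mathbf 1,X)$, orthogonal to $\mathbf 1$.

If (1) holds with weights $w$, then $\hat\mu=\mu_w$ and $\hat\Sigma=(p/n)\sum w_i^2(X_i-\mu_w)(X_i-\mu_w)^\top$. For this pair and any $w$, the leverages of $\mathcal W$ are $(p/n)w_i^2\|\hat\varepsilon_i\|^2$. So $w$ comes from a solution exactly when $\mathcal W$ has constant leverages. This holds exactly when the $k$-dimensional space $\mathcal W'=\mathcal W^\perp\cap\mathbf 1^\perp$ has constant leverages.

Both $D^{-1}\mathcal N$ and $\mathbf 1$ are orthogonal to $\mathcal W$. Also $\mathbf 1\notin D^{-1}\mathcal N$, because $\mathbf 1^\top w>0$. Counting dimensions gives $\mathcal W^\perp=D^{-1}\mathcal N+\operatorname{span}(\mathbf 1)$. Hence the matrix with rows $y_i/w_i-n^{-1}\sum_jy_j/w_j$ is a basis matrix of $\mathcal W'$. The leverages are constant exactly when an invertible $C$ maps these rows to unit vectors $u_i$ with $(k/n)\sum u_iu_i^\top=I_k$. This is (2).

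Since $\sum y_i=0$, the point $z$ is a positively weighted mean of the $u_i$. These are not all equal, so $\|z\|<1$. If $z\ne0$, then $(z^\top Cy_i)_i$ is a nonzero element of $\mathcal N$. Thus at least $dn$ indices satisfy $z^\top u_i>\|z\|^2$, and

$$d\,(\|z\|^2+k^{-1})^2\le n^{-1}\sum_i(z^\top u_i+k^{-1})^2\le k^{-1}(\|z\|^2+k^{-1}). \tag{8}$$

This gives the last claim. Note that (8) remains valid if $\sum u_i=0$ is weakened to $z^\top\sum u_i\le0$. ∎

#### 5.2.2 Proof of Lemma 2

Choose $z_0\in(0,1)$ with $kz_0^2>d^{-1}-1$. For $L>0$, consider the compact convex set

$$\mathcal K_L=\{(S,z):S=S^\top,\ 0\preceq S\preceq LI_k,\ \|z\|\le z_0\}.$$

Let $u_i$ be the point where the ray from $z$ in direction $e^Sy_i$ meets the unit sphere. Put $\bar u=n^{-1}\sum u_i$ and $E=k^{-1}I_k-n^{-1}\sum u_iu_i^\top$.

The map sending $(S,z)$ to the point of $\mathcal K_L$ nearest to $(S+E,z-\bar u)$ is continuous. By Brouwer's theorem it has a fixed point. At a fixed point:

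- $\bar u=-tz$ for some $t\ge0$, and $t=0$ unless $\|z\|=z_0$;
- $S$ maximizes $\langle E,S'\rangle$ over $0\preceq S'\preceq LI_k$, so $S$ acts as $L$ on the positive eigenspace of $E$ and as $0$ on its negative eigenspace.

Suppose $E=0$ for some $L$. Then (8) gives $\|z\|<z_0$, so $\bar u=0$. Thus (2) holds, and Lemma 1 provides a solution.

Suppose instead that $E\ne0$ for all $L$. Since $\operatorname{tr}E=0$, both $0$ and $L$ are eigenvalues of $S$. The spectrum of $S$ therefore has a gap of length at least $L/k$. Let $\mathcal F_L$ be spanned by the eigenvectors below this gap. It is orthogonal to the positive eigenspace of $E$, so

$$n^{-1}\sum_i(x^\top u_i)^2\ge\|x\|^2/k\qquad(x\in\mathcal F_L). \tag{9}$$

Let $L\to\infty$ along a subsequence on which $z$, the $u_i$ and $\mathcal F_L$ converge. The limit $\mathcal F$ has dimension $j\in[1,k-1]$, and (9) holds on $\mathcal F$.

At most $j$ of the $y_i$ lie in $\mathcal F$. For every other $i$, the direction of $e^Sy_i$ becomes orthogonal to $\mathcal F$. Hence, in the limit, $n-j$ of the $u_i$ have the same projection $z'$ onto $\mathcal F$ as $z$ has. From $z'^\top\bar u\le0$ we obtain $\|z'\|\le j/(n-j)$. Summing (9) over an orthonormal basis of $\mathcal F$ gives

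$$\frac jk\le\frac{(n-j)\|z'\|^2+j}n\le\frac j{n-j},$$

so $j\ge n-k=p+1$. Summing (9) over $j-1$ orthonormal vectors of $\mathcal F$ orthogonal to $z'$ gives $(j-1)/k\le j/n$, that is, $j(p+1)\le n$. Together these contradict $(p+1)^2>n$. ∎

#### 5.2.3 Proof of Lemma 4

The observations affinely span $\mathbb R^p$. So there is a unique $w\perp\mathcal N$ with $\mathbf 1^\top w=1$ and $X^\top w=T$. Two samples with the same $\mathcal N$ have the same space $\operatorname{col}(\mathbf 1,X)$, so they are affine images of each other. By equivariance they have the same $w$.

Condition on $\tau$. Put $Z=G^\top a/\|a\|$ and $G_0=(I-aa^\top/\|a\|^2)G$. These are independent, $Z$ is $N(0,I_p)$, and $\mathcal N$ is a function of $\operatorname{col}(G_0)$. The projection of $A^{-1}w$ onto $\operatorname{col}(a,G)$ is $a/\|a\|^2+x$, where $x\in\operatorname{col}(G_0)$ depends only on $\operatorname{col}(G_0)$. Thus

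$$\sigma^2=\|a\|^{-2}+\|x\|^2,\qquad T=Z/\|a\|+G_0^\top x .$$

Given its column space, the law of $G_0$ is invariant under rotations of that space. Hence, if $x\neq0$, the ratio $\|G_0^\top x\|^2/\|x\|^2$ has the same conditional law as for a uniformly random direction in $\operatorname{col}(G_0)$. By the singular value decomposition, this is the conditional law of $\|G_0\theta\|^2$, where $\theta$ is an independent uniform unit vector in $\mathbb R^p$. Unconditionally $\|G_0\theta\|^2$ is $\chi^2_{n-1}$. So $\|G_0^\top x\|^2=n\|x\|^2\{1+o_p(1)\}$.

Finally, $\|Z\|^2\sim p$. The cross term in $\|T\|^2$ is $O_p(\|G_0^\top x\|/\|a\|)$, which is $O_p(p^{-1/2})$ times the sum of the two squared terms. ∎

#### 5.2.4 Proof of Lemma 5

Let $f(\tau,h)$ be continuous in $h\ne0$, with $|f|\le c(1+\tau)(1+\|h\|^4)$. Suppose $\max_i\|\hat h_i-h_i\|/(1+\|h_i\|)\to0$. Then

$$n^{-1}\sum_if(\tau_i,\hat h_i)\to\mathbb Ef(\tau,h). \tag{10}$$

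Indeed, by dominated convergence, the oscillation of $f(\tau,\cdot)$ on the ball of radius $\delta(1+\|h\|)$ about $h$ has mean tending to zero with $\delta$. The law of large numbers then gives (10).

(a) By (10), the empirical law of the $\tilde h_i$ converges weakly to $N(0,I_k)$. The limit gives no mass to hyperplanes, so the convergence is uniform over halfspaces through the origin. Hence $d\to1/2$. By Lemma 1, with high probability all solutions have $\|z\|\le3/4$.

By rotating $(u_i,z)$ and rescaling $w$, take $C$ positive definite with $\|C\|_{op}=1$. We claim that $(C,z)\to(I_k,0)$ along any sequence of samples and solutions for which the above weak convergence holds.

Let $(C,z)$ now denote a limit point, so that $C\ne0$ is positive semidefinite. Put $\theta=U(Ch)$, and let $u(h)$ be the point where the ray from $z$ in direction $\theta$ meets the sphere. This point is jointly continuous in $(C,z,h)$ wherever $Ch\ne0$, which holds for almost every $h$. Passing to the limit in (2) gives

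$$\mathbb Eu=0,\qquad\mathbb Euu^\top=I_k/k.$$

The midpoint of the chord from $u(h)$ to $u(-h)$ is $z-(z^\top\theta)\theta$. Therefore

$$0=z^\top\mathbb Eu=\|z\|^2-\mathbb E(z^\top\theta)^2 .$$

If $z\ne0$, this forces $\theta$, and hence $u$, to be parallel to $z$. That is impossible for $k\ge2$. So $z=0$ and $u=\theta$.

Work in an eigenbasis of $C$. If two eigenvalues satisfy $c_1>c_2$, exchanging the first two coordinates of $h$ shows that $\mathbb E\theta_1^2>\mathbb E\theta_2^2$. This contradicts $\mathbb E\theta\theta^\top=I_k/k$, so $C=I_k$. This proves the claim, and (a) follows from $w_i=\|Cy_i\|/\|u_i-z\|$.

(b) Put $\xi_i=\psi(s_i)/a_i$. Apply (10) with $\hat h_i=(s_i/\|y_i\|)\tilde h_i$. This gives

$$n^{-1}\sum_i\psi(s_i)\to\mathbb E\psi(\|Y\|),\qquad n^{-1}\|\xi\|^2\to\mathbb E\{\tau^{-1}\psi^2(\|Y\|)\},\qquad n^{-1}\sum_i\xi_i\tilde h_i\to0,$$

where the last limit uses the symmetry of $h$. Also $n^{-1}\sum\tilde h_i\tilde h_i^\top\to I_k$. So the projection of $\xi$ onto $A^{-1}\mathcal N$ has squared length $o_p(n)$. Hence $\sigma^2\sim\|\xi\|^2/\{\sum\psi(s_i)\}^2$, and Lemma 4 applies. ∎

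#### 5.2.5 Proof of Lemma 6

Let $\ell_i(\xi)$ denote the leverages of $\Xi\operatorname{col}(G)$. For $w_i=1/r_i$, the projection onto this space is $K^{RAN}$, so $\ell_i(\xi)=p/n$.

For HR weights, the space $\mathcal W$ of Section 5.2.1 has leverages $p/n$. Both $\mathcal W$ and $\Xi\operatorname{col}(G)$ are hyperplanes in $\Xi\operatorname{col}(a,G)$. Their projections thus differ by the difference of two rank-one projections. In both cases,

$$\sum_{i\in\mathcal J}\ell_i(\xi)\ge p|\mathcal J|/n-1\qquad\text{for every }\mathcal J\subset\{1,\dots,n\}. \tag{11}$$

**Step 1: most of the $\xi_i$ are nearly equal.** Fix $\varepsilon\in(0,1/2)$. Let $\mathcal I,\mathcal J$ be disjoint deterministic sets, each with at least $\varepsilon n$ elements. Put $\eta_i^2=1+\varepsilon\mathbb I(i\in\mathcal I)$ and $f_{\mathcal I,\mathcal J}=\sum_{i\in\mathcal J}\ell_i(\eta)$.

Let $\nu_j$ be the eigenvalues of the $\mathcal I\times\mathcal I$ block of $P$. Then

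$$\sum_{i\in\mathcal I}\ell_i(\eta)=\sum_j\frac{(1+\varepsilon)\nu_j}{1+\varepsilon\nu_j}\ge\sum_j\nu_j+\frac\varepsilon2\sum_j\nu_j(1-\nu_j)=\sum_{i\in\mathcal I}P_{ii}+\frac\varepsilon2\sum_{i\in\mathcal I,\,j\notin\mathcal I}P_{ij}^2 .$$

The leverages sum to $p$, and those outside $\mathcal I$ are exchangeable. With (4), this gives

$$\mathbb Ef_{\mathcal I,\mathcal J}\le\frac{p|\mathcal J|}n-\frac\varepsilon2|\mathcal I||\mathcal J|\,\mathbb EP_{12}^2\le\frac{p|\mathcal J|}n-\frac{\varepsilon^3v}4 .$$

Next we bound the Lipschitz constant of $f_{\mathcal I,\mathcal J}$. Let $P,P'$ be projections of rank $p$, and let $D=\operatorname{diag}(\eta)$. Let $P_\eta,P_\eta'$ project onto the images of their ranges under $D$. Then

$$(I-P'_\eta)P_\eta=(I-P'_\eta)D(P-P')D^{-1}P_\eta .$$

It follows that $\|P_\eta-P'_\eta\|_F=\sqrt2\|(I-P_\eta')P_\eta\|_F\le2\|P-P'\|_F$. Moreover, $P_\eta-P'_\eta$ has rank at most $2m$. Write $\operatorname{col}(G)$ as a Haar rotation of a fixed subspace. Then $f_{\mathcal I,\mathcal J}$ is an $O(m^{1/2})$-Lipschitz function of the rotation, and Lemma 3(b) gives

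$$\mathbb P\{f_{\mathcal I,\mathcal J}\ge p|\mathcal J|/n-\varepsilon^3v/8\}\le\exp(-c\varepsilon^6nm).$$

There are at most $3^n$ pairs $(\mathcal I,\mathcal J)$, and $m\to\infty$. So with high probability $f_{\mathcal I,\mathcal J}<p|\mathcal J|/n-1$ for all of them.

On this event, take any $\xi$ satisfying (11). Let $s$ be the $\lceil\varepsilon n\rceil$-th smallest of the $\xi_i^2$, and put

$$\mathcal J=\{i:\xi_i^2\le s\},\qquad\mathcal I=\{i:\xi_i^2\ge(1+\varepsilon)s\}.$$

For $i\ne j$, the derivative $\partial\ell_i/\partial\log\xi_j^2$ is minus the square of the $(i,j)$ entry of the projection. Since the leverages sum to $p$, the sum $\sum_{i\in\mathcal J}\ell_i$ is nondecreasing in $\xi_j$ for $j\in\mathcal J$ and nonincreasing for $j\notin\mathcal J$. Comparing $\xi/s^{1/2}$ with $\eta$ gives $\sum_{i\in\mathcal J}\ell_i(\xi)\le f_{\mathcal I,\mathcal J}$. By (11), we must have $|\mathcal I|<\varepsilon n$. Thus all but $2\varepsilon n$ of the $\xi_i^2$ lie in $[s,(1+\varepsilon)s]$.

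**Step 2: the depth is bounded below.** Apply Lemma 3(a) to $\operatorname{col}(G)^\perp$, which contains $A^{-1}\mathcal N$, and let $c$ be its constant. Choose $\delta>0$ such that, with high probability, at most $c^2n/4$ of the $a_i$ are below $\delta$.

If $x\in A^{-1}\mathcal N$ and $\|x\|^2=n$, then $\sum a_i|x_i|\ge\delta cn/2$. Since $\sum a_ix_i=0$, half of this sum comes from the positive $x_i$. The Cauchy–Schwarz inequality gives $\sum_{x_i>0}\tau_i\ge\delta^2c^2n/16$. On the other hand,

$$\sum_{x_i>0}\tau_i\le M\,\#\{i:x_i>0\}+\sum_i\tau_i\mathbb I(\tau_i>M).$$

Taking $M$ large shows that $d\ge c'$ with high probability. By Lemma 1, $\|z\|^2\le1/(c'k)$ for every solution.

**Step 3: no $\xi_i$ is too large.** For HR weights, let $O$ be an orthonormal basis matrix of $A^{-1}\mathcal N$, with rows $o_i$. With $y_i=a_io_i$, equation (2) reads $Co_i=\xi_i(u_i-z)$ after rescaling $C$. For every unit vector $x$, Lemma 3(a) and the Cauchy–Schwarz inequality give

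$$cn^{1/2}\|C^\top x\|\le\sum_i\xi_i|x^\top(u_i-z)|\le n(k^{-1}+\|z\|^2)^{1/2}.$$

Also $\|u_i-z\|\ge1/2$ and $\|o_i\|^2\le1-P_{ii}$. So, with high probability and for a constant $c_1$,

$$\|C\|_{op}^2\le c_1n/m,\qquad\xi_i^2\le c_1q_i,\qquad\text{where }q_i=n(1-P_{ii})/m. \tag{12}$$

For $w_i=1/r_i$, let $O$ instead be an orthonormal basis matrix of $\operatorname{col}(G)^\perp$. The space $\Xi^{-1}\operatorname{col}(O)$ is the orthogonal complement of $\Xi\operatorname{col}(G)$, so it has leverages $m/n$. Hence $Co_i=\xi_iu_i$ for a positive definite $C$ and unit vectors $u_i$ with $(m/n)\sum u_iu_i^\top=I_m$. The same argument, with $z=0$, gives (12).

**Step 4: proof of (6).** The $q_i$ are independent of $\tau$ and have bounded fourth moments. So the variables $(1+\tau_i)(1+q_i^2)$ are uniformly integrable. By (12), the exceptional $2\varepsilon n$ indices of Step 1 therefore contribute arbitrarily little, as $\varepsilon\downarrow0$, both to (6) and to $n^{-1}\sum\xi_i^2=1$. The second fact forces $s$ to be arbitrarily close to one, and (6) follows.

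**Step 5: proof of (7).** Let $\tilde O$ have rows $(m/n)^{1/2}u_i^\top$, and put $C_1=(m/n)^{1/2}C$. Then $\tilde O$ has orthonormal columns, $I-K^{RAN}=\tilde O\tilde O^\top$ and $\Xi\tilde O=OC_1$. By (6),

$$\|OC_1-\tilde O\|_F^2=\frac mn\sum_i(\xi_i-1)^2=o_p(m).$$

The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $\|C_1-I_m\|_F^2=o_p(m)$. Thus $\tilde O$ and $\Xi\tilde O$ are both within $o_p(m^{1/2})$ of $O$ in the Frobenius norm. Their operator norms are bounded, by (12). Hence $\tilde O\tilde O^\top$ and $\Xi\tilde O\tilde O^\top\Xi$ are within $o_p(m^{1/2})$ of $OO^\top=I-P$. This gives (7). ∎

#### 5.2.6 Proof of Lemma 7

The value at $s$ of the monotone function lies between its $\mathbb P_n$-averages over $\{s-\delta<S_n<s\}$ and $\{s<S_n<s+\delta\}$. Each average is a ratio of probabilities under $\mathbb P_n'$ and $\mathbb P_n$. Both tend to $f_1(s)/f_0(s)$ as $n\to\infty$ and then $\delta\downarrow0$. Pointwise convergence of monotone functions to a continuous limit is uniform on compact sets, which proves the lemma. ∎

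### 5.3 Proof of main results

#### 5.3.1 Proof of Theorem 1

Part (i) follows from Lemma 2 and the bounds on $d$ in Lemmas 5 and 6.

For fixed $k$, apply Lemma 5(b) with $s_i=w_i$. The choice $\psi(s)=s$ gives precision $\zeta_1^2(\mathbb E\|h\|)^2/k=\kappa_k\zeta_1^2$. The choice $\psi(s)=s^2$ gives $(k\zeta_2)^2/\{k(k+2)\zeta_2\}=\zeta_2k/(k+2)$.

For $k\to\infty$, write

$$\hat\mu=\frac{G^\top\xi}{\sum_ia_i\xi_i},\qquad\tilde\mu=\frac{G^\top\Xi^2a}{\sum_i\tau_i\xi_i^2}.$$

By (6), $\|\xi-\mathbf 1\|^2$ and $\|\Xi^2a-a\|^2$ are $o_p(n)$. The denominators are therefore asymptotic to $n\zeta_1$ and $n\zeta_2$. Since $\|G\|_{op}=O_p(n^{1/2})$ and $p\sim\gamma n$, part (iii) follows. Its leading terms have squared norms asymptotic to $p/\zeta_1^2$ and $p/\zeta_2$, which gives (ii). ∎

#### 5.3.2 Proof of Theorem 2

For $k\to\infty$, (i) follows from Lemma 4 and (ii) from Theorem 1. Let $k$ be fixed, so that $L_n(T)\sim n\sigma^2$.

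(i) Use (5). Given $\tau$, the $y_i$ are independent $N(0,\tau_iI_k)$ vectors conditioned to sum to zero. Let $\Pi_y$ be the product over $i$ of the conditional laws of $\tau$ given $Y=y_i$. By Bayes' formula, the law of $(\tau_i)$ given $(y_i)$ has density proportional to $\bar\tau^{k/2}$ with respect to $\Pi_y$, where $\bar\tau=n^{-1}\sum\tau_i$.

By Jensen's inequality and (10), the normalizing constant is at least

$$\Big[n^{-1}\sum_i\mathbb E\{\min(\tau,1)\mid Y=y_i\}\Big]^k\to\{\mathbb E\min(\tau,1)\}^k>0 .$$

Also $\bar\tau\le2\zeta_2$ with high probability. Hence a quantity with uniformly bounded second moment under $\Pi_y$ is $O_p(1)$ under the true law. For $k=0$ there is no conditioning and this is immediate.

Fix $M,L\ge1$, and define

$$\rho=\min(\tau^{-1},M),\qquad\bar\rho=\mathbb E(\rho\mid Y),\qquad t=\min(1,L\bar\rho),\qquad f=t(\rho/\bar\rho-1).$$

Let $\mathbf f\in\mathbb R^n$ list the values of $f$ at $(\tau_i,y_i)$. Under $\Pi_y$ its entries are independent, centered and bounded by $LM$.

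Let $w$ be as in Lemma 4, and let $P_{\mathcal N}$ be the projection onto $\mathcal N$. Both are functions of $(y_i)$. Therefore

$$w^\top\mathbf f=O_p(\|w\|),\qquad\|P_{\mathcal N}\mathbf f\|=O_p(1).$$

Since $w\perp\mathcal N$, we also have $\|w\|\le\sigma\max_ia_i=\sigma\,o_p(n^{1/2})$.

The vector $x=\mathbf 1+\mathbf f-P_{\mathcal N}\mathbf f$ is orthogonal to $\mathcal N$. By the definition of $\sigma$ and the Cauchy–Schwarz inequality,

$$1+w^\top\mathbf f=w^\top x\le\sigma\|Ax\| .$$

By (10), $\|Ax\|^2/n\to\mathbb E\{\tau(1+f)^2\}$. It follows that

$$n\sigma^2\ge1/\mathbb E\{\tau(1+f)^2\}-o_p(1).$$

Now $1+f=(1-t)+t\rho/\bar\rho$ and $\tau\rho\le1$. By convexity,

$$\mathbb E\{\tau(1+f)^2\}\le\mathbb E\{\tau(1-t)\}+\mathbb E(\rho/\bar\rho^2)=\mathbb E\{\tau(1-t)\}+\mathbb E(1/\bar\rho).$$

The first term vanishes as $L\to\infty$. The second decreases to $J_k$ as $M\to\infty$, since $1/\bar\rho\le\mathbb E(1+\tau\mid Y)$ provides domination. This proves (i).

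(ii) For $k=0$, the sample mean has $n\sigma^2=n^{-1}\sum\tau_i^{-1}\to1/J_0$.

For $k\ge1$, put $s_i=\{n\zeta_2(P_{\mathcal N})_{ii}\}^{1/2}$, which is affine invariant. Since $n^{-1}\sum y_iy_i^\top\to\zeta_2I_k$, we have $\max_i|s_i/\|y_i\|-1|\to0$. The function

$$\psi^*(s)=1/\mathbb E(\tau^{-1}\mid\|Y\|=s)$$

is positive and continuous on $(0,\infty)$. Let $\varphi$ be a continuous function with compact support in $(0,\infty)$ and values in $[0,1]$. Use weights $(\psi^*\varphi)(s_i)$, or equal weights if these all vanish. By Lemma 5(b), the precision is $\{\mathbb E(\psi^*\varphi)\}^2/\mathbb E(\psi^*\varphi^2)$, with the functions evaluated at $\|Y\|$. This tends to $J_k$ as $\varphi\uparrow1$. Letting $\varphi\uparrow1$ slowly enough with $n$ proves (ii).

(iii) Part (i) and Theorem 1 give $J_k/\zeta_2\ge k/(k+2)$. For the converse, let $\tau^{-1}$ be uniform on $[1/M,1]$. Then

$$\psi^*(s)=\frac{\int_{1/M}^1x^{k/2}e^{-xs^2/2}\,dx}{\int_{1/M}^1x^{k/2+1}e^{-xs^2/2}\,dx}.$$

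So $\psi^*(s)/s^2\to1/(k+2)$ whenever $s\to\infty$ and $s^2/M\to0$. Replacing the lower limits by $0$ can only increase the ratio. This gives $\psi^*(s)\le c(1+s^2)$ uniformly in $M$.

Under the size-biased law $\tau\,dF(\tau)/\zeta_2$, the variable $\log\tau$ is uniform on $[0,\log M]$. Write $\mathbb E^*$ for expectation under this law. As $M\to\infty$, dominated convergence gives

$$\frac{J_k}{\zeta_2}=\mathbb E^*\left\{\frac{\psi^*(\tau^{1/2}\|h\|)}\tau\right\}\to\frac{\mathbb E\|h\|^2}{k+2}=\frac k{k+2}.\qquad∎$$

#### 5.3.3 Proof of Theorem 3

**Step 1: the likelihood ratio.** The three statistics are functions of $\operatorname{col}(X)$, and hence of $(\tau,\operatorname{col}(AX))$. For general $\mu$ we have $AX=G+a\mu^\top$. Let $B$ be the squared cosine of the angle between $a$ and $\operatorname{col}(AX)$.

Given $\tau$, a rotation of $\mathbb R^n$ turns this into the normal one-sample problem. So $B/(1-B)$ is distributed as the ratio of a noncentral $\chi^2_p(\Delta\|a\|^2)$ variable and an independent $\chi^2_m$ variable. It follows that

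$$T_0=(nB-p)/(2v)^{1/2}$$

converges to $N(0,1)$ under $H_0$ and to $N(\lambda,1)$ under (3), for almost every sequence $\tau$.

Both conditional laws of $\operatorname{col}(AX)$ are invariant under the orthogonal maps fixing $a$. The orbits of this group are the level sets of $B$. The likelihood ratio is therefore that of $B$, which is nondecreasing for the noncentral beta family. By Lemma 7, under $H_0$ the log likelihood ratio equals $\lambda T_0-\lambda^2/2+o_p(1)$.

By Le Cam's third lemma, it now suffices to show that under $H_0$ each pair $(T,T_0)$ is asymptotically standard bivariate normal with correlation $e$. We work under $H_0$ from here on.

**Step 2: reduction to inner products.** Let $f\ge0$ satisfy $\mathbb Ef(\tau)<\infty$. We claim that

$$v^{-1}\sum_{i\ne j}f(\tau_i)f(\tau_j)P_{ij}^2\to\{\mathbb Ef(\tau)\}^2. \tag{13}$$

The coefficients $P_{ij}^2/v$ are independent of $\tau$. Their total tends to one by (4), and their row sums are at most $1/v$. For bounded $f$ the conditional variance is thus $O(1/v)$. Truncation gives the general case.

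Put $K_0=APA$. By (13),

$$\|K_0^\circ\|_F^2\sim\zeta_2^2v,\qquad\langle P^\circ,K_0^\circ\rangle\sim\zeta_1^2v. \tag{14}$$

Truncating the $\tau_i$ at $M$ turns $K_0^\circ$ into a matrix of operator norm at most $M$. By (13), the change in Frobenius norm is a small multiple of $v^{1/2}$ when $M$ is large. So $\|K_0^\circ\|_{op}=o_p(v^{1/2})$.

The $P_{ii}$ are exchangeable with constant sum, so they are negatively correlated. By (4), the conditional variance of $\sum\tau_i(P_{ii}-p/n)$ is at most $2vn^{-2}\sum\tau_i^2=o(v)$. Since $B=a^\top Pa/\|a\|^2$, we obtain

$$T_0=\mathbf 1^\top K_0^\circ\mathbf 1/(\sqrt2\|K_0^\circ\|_F)+o_p(1).$$

Multiplying the $X_i$ by independent signs $\epsilon_i$ preserves the law of $(\tau,X)$. It multiplies the $(i,j)$ entry of $K_0$ and of each of the three kernels by $\epsilon_i\epsilon_j$. By Lemma 3(c) and the Cramér–Wold device, it remains to show for each kernel $K$ that

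$$\frac{\|K^\circ\|_{op}}{\|K^\circ\|_F}\to0,\qquad\frac{\langle K^\circ,K_0^\circ\rangle}{\|K^\circ\|_F\|K_0^\circ\|_F}\to e. \tag{15}$$

**Step 3: the sign tests.** The matrix $K^{RAN}$ is a projection whose off-diagonal part has squared Frobenius norm $v$. By (7) and (14), (15) holds with $e=\zeta_1^2/\zeta_2$.

The matrix $K^{INS}$ is proportional to $A\Xi K^{RAN}\Xi A$. Tyler's estimator is unaffected by rescaling the observations, so $\Xi$ and $K^{RAN}$ depend only on $G$. By (7),

$$\mathbb E\{\|(A\Xi K^{RAN}\Xi A-K_0)^\circ\|_F^2\mid G\}=\zeta_2^2\|(\Xi K^{RAN}\Xi-P)^\circ\|_F^2=o_p(v).$$

So (15) holds with $e=1$.

**Step 4: Hotelling's test.** Now let $K=K^{HOT}$. This is a projection, with leverages $\ell_i$ say. So $\|K^\circ\|_{op}\le1$ and $\|K^\circ\|_F^2=\sum\ell_i(1-\ell_i)$. The range of $AKA$ is $\operatorname{col}(G)$, so $\operatorname{tr}(AKAP)=\operatorname{tr}(AKA)$. Subtracting the diagonal terms and using (4),

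$$\langle K^\circ,K_0^\circ\rangle=\sum_i\tau_i\ell_i(1-P_{ii})=\frac mn\sum_i\tau_i\ell_i+O_p(v^{1/2}). \tag{16}$$

Suppose $\gamma=1$. Then $\sum(1-\ell_i)=m=o(n)$, so $n^{-1}\sum\tau_i\ell_i\to\zeta_2$ by truncation. Thus (16) is asymptotic to $\zeta_2v$, while $\|K^\circ\|_F^2\le m\sim v$. By (14) and the Cauchy–Schwarz inequality, $\|K^\circ\|_F^2\sim v$, and (15) holds with $e=1$. The usual Hotelling test compares $\mathbf 1^\top K^\circ\mathbf 1/(2v)^{1/2}$ with the null quantile of $T_0$. It is therefore asymptotically equivalent to $T_{HOT}$.

Suppose $\gamma<1$. We use a standard leave-one-out argument (compare El Karoui, 2010). Put $M_i=\sum_{j\ne i}X_jX_j^\top$ and $\beta_i=g_i^\top M_i^{-1}g_i$. Then $\ell_i=\beta_i/(\beta_i+\tau_i)$.

Choose $L$ with $\mathbb P(\tau\le L)>\gamma$. The smallest singular value of an $N\times p$ standard normal matrix is at least $N^{1/2}-p^{1/2}-t$ with probability at least $1-e^{-t^2/2}$. Applying this to the observations with $\tau_j\le L$ gives $\max_i\|M_i^{-1}\|_{op}=O_p(n^{-1})$.

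Concentration of Gaussian quadratic forms then gives $\max_i|\beta_i-\operatorname{tr}M_i^{-1}|\to0$. With $b_n=\operatorname{tr}\{(X^\top X)^{-1}\}$, we also have $0\le\operatorname{tr}M_i^{-1}-b_n\le\|M_i^{-1}\|_{op}$. So $\max_i|\beta_i-b_n|\to0$.

The function $x\mapsto\mathbb E\{x/(x+\tau)\}$ is strictly increasing, so the identity $\sum\ell_i=p$ forces $b_n\to b$. Hence $\max_i|\ell_i-b/(b+\tau_i)|\to0$, and

$$n^{-1}\sum_i\tau_i\ell_i\to b\,\mathbb E(\tau\omega),\qquad n^{-1}\sum_i\ell_i(1-\ell_i)\to b\,\mathbb E(\tau\omega^2).$$

Insert these limits into (14) and (16), and use $\gamma=b\,\mathbb E\omega$ and $1-\gamma=\mathbb E(\tau\omega)$. This gives (15) with $e=e_{HOT}(\gamma)$. ∎

#### 5.3.4 Proof of Theorem 4

We may let the test use $\tau$ as well. The invertible lower triangular matrices form a solvable group, and their action on the $X_i$ preserves both hypotheses. By Lemma 3(d), we may assume that the test is invariant. It is then a function of $\tau$ and of the spaces $\mathcal V_1\subset\dots\subset\mathcal V_p$, where $\mathcal V_j$ is spanned by the first $j$ columns of $AX$.

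Put $n_j=n-j+1$. It suffices to bound the power at

$$\Sigma=I_p,\qquad\mu_j^2=\Delta_n\,n_j^{-2}\Big/\sum_{l=1}^pn_l^{-2},\qquad\text{where }\sum_{l=1}^pn_l^{-2}\sim\frac p{nm}.$$

Let $a^{(j)}$ be the component of $a$ orthogonal to $\mathcal V_{j-1}$, and put $c_j=\mu_j^2\|a^{(j)}\|^2$. Let $\eta_j/n_j$ be the squared cosine of the angle between $a^{(j)}$ and the line $\mathcal V_j\cap\mathcal V_{j-1}^\perp$.

Given $\tau$ and the preceding spaces, this line is spanned by an $N(\mu_ja^{(j)},I)$ vector in dimension $n_j$. Integrating out the length and sign of that vector, the conditional likelihood ratio of the line is

$$\Lambda_j=e^{-c_j/2}\,\mathbb E_\chi\cosh\{(c_j\eta_j/n_j)^{1/2}\chi_{n_j}\},$$

where the expectation is over a chi variable with $n_j$ degrees of freedom. For $c_j\eta_j\le1$, expanding the series gives

$$\log\Lambda_j=\frac{c_j(\eta_j-1)}2-\frac{(1-n_j^{-1})c_j^2\eta_j^2}{12}+O(c_j^3\eta_j^3).$$

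Under $H_0$, $\eta_j/n_j$ is $\mathrm{Beta}\{1/2,(n_j-1)/2\}$ and independent of the past. So $\mathbb E\eta_j=1$, $\mathbb E\eta_j^2\to3$ uniformly in $j$, and each higher moment is bounded.

Jointly in $j$, the ratio $\|a^{(j)}\|^2/\|a\|^2$ is distributed as the share of the last $n_j$ terms in a sum of $n$ independent $\chi^2_1$ variables. Since $n_j>m\to\infty$, the strong law gives $\max_j|\,\|a^{(j)}\|^2/(\zeta_2n_j)-1|\to0$. Hence $c_j=\zeta_2n_j\mu_j^2\{1+o_p(1)\}$ uniformly in $j$. By (3),

$$\sum_jc_j^2\to2\lambda^2,\qquad\max_jc_j=O_p(m^{-1/2}).$$

It follows that $\sum c_j^2\eta_j^2\to6\lambda^2$ and $\sum c_j^3\eta_j^3\to0$. The martingale central limit theorem now gives

$$\sum_j\log\Lambda_j\xrightarrow{d}N(-\lambda^2/2,\lambda^2).$$

Le Cam's first lemma and the Neyman–Pearson lemma yield the bound. ∎

#### 5.3.5 Proof of Corollary 1

The map $b\mapsto\gamma$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. Since $\partial\omega/\partial b=-\omega^2$,

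$$\frac{\partial}{\partial b}\log e_{HOT}^2=2\left\{\frac{\mathbb E(\tau\omega^3)}{\mathbb E(\tau\omega^2)}-\frac{\mathbb E(\tau\omega^2)}{\mathbb E(\tau\omega)}\right\}+\left\{\frac{\mathbb E(\omega^2)}{\mathbb E(\omega)}-\frac{\mathbb E(\tau\omega^2)}{\mathbb E(\tau\omega)}\right\}.$$

The first bracket is nonnegative by the Cauchy–Schwarz inequality. Since $\tau\omega=1-b\omega$, the second equals $\operatorname{Var}(\omega)/\{\mathbb E(\omega)\mathbb E(\tau\omega)\}>0$.

As $b\downarrow0$, monotone convergence gives $e_{HOT}\to1/(\zeta_2\mathbb E\tau^{-1})$. As $b\to\infty$, we have $b\omega\uparrow1$ and so $e_{HOT}\to1$. The two strict inequalities in the statement follow from Jensen's inequality. ∎

#### 5.3.6 Proof of Theorem 5

By invariance take $\Sigma=I_p$ and $\mu=(\Delta^{1/2},0,\dots,0)^\top$. Let $x$ be the first column of $AX$. Given $(\tau,x)$, the space $\operatorname{col}(AX)^\perp$ is uniform among the $m$-dimensional subspaces of $x^\perp$. We may therefore take it to be spanned by

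$$\tilde H=(I-xx^\top/\|x\|^2)H,$$

where $H$ is an independent $n\times m$ standard normal matrix. Then $\operatorname{col}(X)^\perp=\operatorname{col}(A\tilde H)$. With $s=\tilde H^\top a$ and $B$ as in Section 5.3.3,

$$n-\mathbf 1^\top K^{HOT}\mathbf 1=s^\top(\tilde H^\top A^2\tilde H)^{-1}s,\qquad n(1-B)=\frac n{\|a\|^2}s^\top(\tilde H^\top\tilde H)^{-1}s .$$

The rows of $\tilde H-H$ are uniformly $o_p(1)$. Hence $\tilde H^\top\tilde H/n\to I_m$ and $\tilde H^\top A^2\tilde H/n\to\zeta_2I_m$. Given $(\tau,x)$, the vector $s$ is centered normal with covariance $\{\|a\|^2-(a^\top x)^2/\|x\|^2\}I_m$. Moreover,

$$n^{-1}\left\{\|a\|^2-\frac{(a^\top x)^2}{\|x\|^2}\right\}\to\zeta_2-\frac{\Delta\zeta_2^2}{1+\Delta\zeta_2}=\frac{\zeta_2}{1+\Delta\zeta_2}.$$

So both statistics converge in distribution to $\chi^2_m/(1+\zeta_2\Delta)$, for almost every sequence $\tau$.

Hotelling's test rejects when the first statistic falls below the null $\alpha$-quantile of the second. This quantile tends to $\chi^2_{m,\alpha}$, which gives the stated limit.

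Every invariant test is a function of $(\tau,\operatorname{col}(AX))$. As in Section 5.3.3, the likelihood ratio of this pair is monotone in $B$ given $\tau$. By Lemma 7 it converges to the likelihood ratio of $\chi^2_m/(1+\zeta_2\Delta)$ against $\chi^2_m$. The Neyman–Pearson lemma completes the proof. ∎
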